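# Exact tails of typicality in random matrix product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local expectation values in a homogeneous random matrix product state, generated by one Haar unitary, concentrate as the rank χ grows. We determine how strongly. Fix the local dimension D ≥ 2 and a local observable, and take a ring of N sites, with N growing faster than every power of log χ. A deviation of fixed size from the infinite-temperature value then has probability at most exp[−(D−1−o(1)) χ log min(N,χ)]. We construct states showing that this exponent is exact for small deviations, provided some homogeneous product state gives the observable a different value. For the infinite chain the exponent is quantized. Exceeding a given atypical value has probability exp[−(k(D−1)+o(1)) χ log χ], where k is the least rank of a homogeneous matrix product state that exceeds it. This holds wherever k is finite and does not jump.

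## I. INTRODUCTION

Almost all states of a large Hilbert space look alike to a small subsystem, so that one pure state can stand in for a statistical ensemble [1,2]. Garnerone, de Oliveira and Zanardi [3] asked whether this typicality survives among states that can be prepared efficiently. For homogeneous Random Matrix Product States (RMPS) of rank $\chi$ on $N$ sites, they bounded the probability that a local expectation value deviates by $\epsilon$ by $c_1\exp(-c_2\epsilon^2\chi/N^2)$. Their numerics suggested that $\chi\propto N$ is already enough for concentration.

Later work identified the typical local state as maximally mixed for $\chi\ge N^5$, with random boundary conditions and again with an exponent of order $\epsilon^2\chi/N^2$ [4]. A spectral gap was proved for local dimension $D\ge169$ and applied to infinite chains [5]. For Gaussian tensors and large $D$ the gap is known outside an event of probability $e^{-c\chi}$ [6]. Chains with independent unitaries were studied in [7]. These results leave open the true size of the exceptional set. Since the state has of order $\chi^2$ parameters, one might expect a probability $e^{-c\chi^2}$.

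We shall prove that, under the conditions stated in Sec. II, the correct exponent is $(D-1)\chi\log\min(N,\chi)$ for every $D\ge2$. The obstruction to anything better is a *trap*: a nearly invariant subspace of the ancilla, inside which the chain is generated by a matrix product state (MPS) of low rank. In the infinite chain each dimension of the trap costs a factor $\chi^{-(D-1)\chi}$.

The closest ideas come from random walks in Dirichlet environments. There Tournier [8] related critical exponents to finite traps, and Sabot [9,10] bounded the invariant measure by combining a time-reversal symmetry, flows of finite energy and Hölder's inequality. We borrow that strategy. An RMPS has no underlying graph, so we prove a reversal symmetry for Haar isometries and let Krylov determinants replace the flows.

## II. RANDOM MATRIX PRODUCT STATES

Fix $D\ge2$ and a Hermitian operator $O$ on $L$ consecutive sites, normalized so that ${\rm tr}\,O=0$ and $\|O\|\le1$. Here $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. Let $U$ be a Haar unitary on $\mathbb C^D\otimes\mathbb C^\chi$ and put
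$$V=U(|1\rangle\otimes\mathbb I)=\sum_{i=1}^D|i\rangle\otimes A_i .$$
For a word $w=i_1\dots i_r$ write $A_w=A_{i_1}\cdots A_{i_r}$. The RMPS on a ring is $\sum_{|w|=N}{\rm tr}(A_w)|w\rangle$. Its transfer maps
$$\mathcal E(X)=\sum_iA_iXA_i^\dagger,\qquad \mathcal E_O(X)=\sum_{|w|=|w'|=L}\langle w'|O|w\rangle A_wXA_{w'}^\dagger$$
are contractions in trace norm. Almost surely $\mathcal E$ has a unique fixed state $\Lambda$, and $\Lambda>0$ (appendix A). The expectation values on the ring and on the infinite chain are
$$f_N=\frac{{\rm Tr}(\mathcal E_O\mathcal E^{N-L})}{{\rm Tr}\,\mathcal E^N},\qquad f_\infty={\rm tr}\,\mathcal E_O(\Lambda),\tag{1}$$
where Tr is the trace of a linear map. Throughout, $N=N(\chi)$ may be infinite, and
$$\chi\to\infty,\qquad \frac{\log N}{\log\log\chi}\to\infty,\qquad T\equiv\min(N,\chi).\tag{2}$$
This includes $\chi=N^\alpha$ for every $\alpha>0$.

Our first result is that, *under (2), every fixed $\epsilon>0$ satisfies*
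$$\Pr[|f_N|\ge\epsilon]\le T^{-(D-1-o(1))\chi}.\tag{3}$$
*Write $\langle O\rangle_b=\langle b^{\otimes L}|O|b^{\otimes L}\rangle$ for unit vectors $b\in\mathbb C^D$. If $0<\epsilon<\frac12\max_b|\langle O\rangle_b|$, then*
$$\Pr[|f_N|\ge\epsilon]=T^{-(D-1+o(1))\chi}.\tag{4}$$
By (3) the mean of $f_N$ tends to zero, so both statements also hold for deviations from the mean, as considered in [3].

For the second result, take an isometry $B:\mathbb C^j\to\mathbb C^D\otimes\mathbb C^j$, its transfer maps $\mathcal B,\mathcal B_O$, and a fixed state $\omega$ of $\mathcal B$. These describe an infinite homogeneous MPS of rank $j$. Let $e_k$ be the maximum of zero and of all the values ${\rm tr}\,\mathcal B_O(\omega)$ with $j\le k$, so that $0=e_0\le e_1\le\cdots$. *For every fixed $k\geq1$ and fixed $\epsilon$ with $e_{k-1}<\epsilon<e_k$,*
$$\Pr[f_\infty\ge\epsilon]=\chi^{-(k(D-1)+o(1))\chi}.\tag{5}$$
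For example, take qubits and $0<\epsilon<1$. A ferromagnetic deviation $\langle\sigma_z\sigma_z\rangle\ge\epsilon$ on neighbouring sites has probability $\chi^{-(1+o(1))\chi}$. An antiferromagnetic one, $\langle\sigma_z\sigma_z\rangle\le-\epsilon$, has probability $\chi^{-(2+o(1))\chi}$, because it is reached by the Néel state of rank two and by no state of rank one.

Below, the constants $c,C>0$ depend only on parameters held fixed, and inequalities are meant for large $\chi$. An event is *negligible* if its probability is eventually below $\chi^{-C\chi}$ for every $C$. The volume bound on covering numbers shows that a Haar isometry $J:\mathbb C^k\to\mathbb C^d$ and any fixed isometry $J_0$ satisfy
$$\Pr[\|J-J_0\|\le x]\ge(x/3)^{2kd},\qquad 0<x\le1.\tag{6}$$

## III. TYPICALITY BOUNDS FOR RMPS

We first bound the spectrum of $\Lambda$, then $f_\infty$, and finally the time that $\mathcal E$ needs to relax.

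The starting point is an exact symmetry, proved in appendix A: *the matrices*
$$\hat A_i=\Lambda^{1/2}A_i^\dagger\Lambda^{-1/2}\tag{7}$$
*have the same joint distribution as the $A_i$.* They are the Kraus operators of the Petz reversal of $\mathcal E$. (With independent unitaries, sequential generation is known to break inversion symmetry [11].)

Thus $\Lambda$ is a change of gauge between two tuples of known distribution, and we measure it by its effect on volumes. Let $X=(X_1,\dots,X_D)$ be a tuple of $\chi\times\chi$ matrices and $S$ a subspace with orthonormal basis $y_1,\dots,y_k$. Order words by length and then lexicographically, starting with the empty word, and keep the first $n$. Let $F(X,S)$ be the Gram determinant of the $m=kn$ vectors $D^{|w|/2}X_wy_j$, and let $K$ be their span. Neither depends on the basis.

Appendix B proves the following. *Fix $\eta>0$ and $a>-D$. If $X$ is distributed as $(A_i)$ or as $(A_i^\dagger)$, then for every deterministic $S$*
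$$\mathbb E\,F(X,S)^{a\chi/n}\le e^{Ck\chi},\tag{8}$$
*uniformly in $k\le\sqrt\chi$ and $\eta\chi\le m\le(1-\eta)\chi$.*

For $H>0$ and $Y_i=H^{1/2}X_iH^{-1/2}$, the definition gives
$$F(Y,H^{1/2}S)=F(X,S)\,\frac{\det H_K}{h(S)^n},\qquad h(S)\equiv\det H_S,\tag{9}$$
where a subscript denotes compression to that subspace. The tangent space of the Grassmannian at $S$ is ${\rm Hom}(S,\mathbb C^\chi/S)$. Hence $S\mapsto H^{1/2}S$ has Jacobian $(\det H/h)^kh^{-(\chi-k)}=(\det H)^kh^{-\chi}$ with respect to the uniform probability measure $dS$.

*The entanglement spectrum.* Let $\lambda_1\ge\dots\ge\lambda_\chi$ be the eigenvalues of $\Lambda$, let $g\le1/\chi$ be their geometric mean, and put
$$p_+=\prod_{j\le k}\frac{\lambda_j}{g}\ge1,\qquad p_-=\prod_{j\le k}\frac g{\lambda_{\chi+1-j}}\ge1.$$
Apply (9) to $X=(A_i^\dagger)$, $Y=(\hat A_i)$ and $H=\Lambda/g$, with $(1-2\eta)\chi\le m\le(1-\eta)\chi$ and $\eta\le1/4$. The determinant of $H_K$ is at most the product of the $m$ largest eigenvalues of $H$. Since $\det H=1$ and $\chi-m\ge k$, this is at most $p_-^{(\chi-m)/k}$. Therefore
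$$h(S)^\chi\le p_-^{4\eta\chi}\left[\frac{F(X,S)}{F(Y,H^{1/2}S)}\right]^{\chi/n}.$$
Given $0<s<D-1$, choose $q>1$ with $sq+1<D$ and put $a=s+1/q$. Raising the last inequality to the power $a<D$ gives
$$h^{s\chi}p_-^{-4D\eta\chi}\le F(X,S)^{a\chi/n}\left[h^{-\chi}F(Y,H^{1/2}S)^{-aq\chi/n}\right]^{1/q}.$$
Average over $V$ and $S$ and apply Hölder's inequality. The factor $h^{-\chi}$ is the Jacobian above, and $aq<D$. So (7) and (8) bound the average by $e^{Ck\chi}$.

By (6), a fraction $e^{-Ck\chi}$ of all orthonormal $k$-frames lies within distance $1/2$ of the top $k$ eigenvectors of $H$. Their spans satisfy $h(S)\ge4^{-k}p_+$. It follows that
$$\mathbb E\big[p_+^{s\chi}p_-^{-4D\eta\chi}\big]\le e^{Ck\chi}.$$
Exchanging $X$ with $Y$ and $H$ with $H^{-1}$ gives the same bound with $p_+$ and $p_-$ exchanged. The sum of the two bounds controls $\mathbb E\max(p_+,p_-)^{(s-4D\eta)\chi}$. As $\eta$ is arbitrary, *for every $0<s<D-1$, uniformly in $k\le\sqrt\chi$,*
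$$\mathbb E\,p_\pm^{s\chi}\le e^{Ck\chi}.\tag{10}$$
By Markov's inequality,
$$\Pr[\lambda_k\ge tg]+\Pr[\lambda_{\chi+1-k}\le g/t]\le(C/t^s)^{k\chi}.\tag{11}$$
In particular, with $k_0=\lceil\log^2\chi\rceil$, outside a negligible event
$$cg\le\lambda_j\le Cg\qquad\text{for }k_0\le j\le\chi-k_0.\tag{12}$$

*The infinite chain.* Let $X_r=(\mathcal E^\dagger)^r\mathcal E_O^\dagger(\mathbb I)$, so that $\|X_r\|\le1$ and $f_\infty={\rm tr}\,\Lambda X_r$. Appendix C shows that for fixed $r$, outside a negligible event,
$$\|X_r\|_2^2\le2D^{-r}\chi,\qquad \chi^{-1}{\rm tr}\,A_w^\dagger A_{w'}=D^{-r}\delta_{ww'}+o(1)\quad(|w|=|w'|=r).\tag{13}$$
Fix $k$ and $\eta>0$, and suppose that (12), (13) and $\lambda_k\le\chi^{-\eta}$ hold. Let $P$ project on the first $k-1$ eigenvectors of $\Lambda$, and put $\omega=P\Lambda$. Applying Cauchy–Schwarz to the eigenvalues beyond $k_0$, we get
$$|f_\infty-{\rm tr}\,\omega X_r|\le k_0\chi^{-\eta}+CD^{-r/2}.\tag{14}$$

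Put $B_i=PA_iP$, with transfer maps $\mathcal B,\mathcal B_O$. Since $0\le\mathcal E(\Lambda-\omega)\le D\chi^{-\eta}$, we have $\mathcal B(\omega)=\omega+o(1)$. The number ${\rm tr}\,\omega X_r$ is the expectation of $O$ in the vector $\sum_{|w|=L+r}|w\rangle\otimes A_w\omega^{1/2}$. Replace the factors $A$ by $B$ one at a time, from the right. The $j$th replacement changes the vector by a term of squared norm ${\rm tr}\,\mathcal B^{j-1}(\omega)-{\rm tr}\,\mathcal B^j(\omega)=o(1)$. Hence ${\rm tr}\,\omega X_r={\rm tr}\,\mathcal B_O(\omega)+o(1)$.

The pairs $(B,\omega)$ have fixed dimension. Any limit point satisfies $\sum_iB_i^\dagger B_i\le\mathbb I$, $\mathcal B(\omega)=\omega$ and ${\rm tr}\,\omega\le1$. The support of $\omega$ is then invariant, and taking traces shows that $B$ is an isometry on it. So ${\rm tr}\,\mathcal B_O(\omega)\le e_{k-1}$ at every limit point.

For $\epsilon>e_{k-1}$ and $r$ large, (14) now excludes $f_\infty\ge\epsilon$. Using (11) with $t=\chi^{1-\eta}$, and letting $\eta\to0$ and $s\to D-1$, we obtain
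$$\Pr[f_\infty\ge\epsilon]\le\chi^{-(k(D-1)-o(1))\chi}\qquad(\epsilon>e_{k-1}).\tag{15}$$
This is the upper bound in (5). With $k=1$ and $\pm O$ it is (3) for $N=\infty$.

*The relaxation time.* Let $\tau\in[1,\infty]$ be the least number such that $\|Z\|\le\tau\|zZ-\mathcal E^\dagger(Z)\|$ whenever $|z|=1$ and ${\rm tr}\,\Lambda Z=0$. On this space of matrices $\mathcal E^\dagger$ is a contraction, and its resolvent is at most $2\tau$ within distance $1/(2\tau)$ of the unit circle. Cauchy's formula and duality give
$$\|\mathcal E^j-\Lambda\,{\rm tr}\|_{1\to1}\le4\tau e^{-j/(2\tau)}.\tag{16}$$
We claim that for $0<s<D-1$, uniformly in $2\le t\le\chi$,
$$\Pr[\tau>2t\log\chi]\le(C/t^s)^\chi.\tag{17}$$
On this event there are a phase $z$ and a matrix $Z$ with
$$\|Z\|=1,\qquad{\rm tr}\,\Lambda Z=0,\qquad\|zZ-\mathcal E^\dagger(Z)\|\le\gamma\equiv\frac1{2t\log\chi}.$$
Choose $a<D$ and $\theta>0$ with $a(1-4D\theta)-1\ge s$. There are two cases.

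Suppose first that $\|Z\|_2^2\le\theta\chi$, and put $H=(1+1/t)\mathbb I-Z^\dagger Z$. The Kadison–Schwarz inequality gives $\mathcal E^\dagger(Z^\dagger Z)\ge Z^\dagger Z-2\gamma$, so $\mathcal E^\dagger(H)\le(1+1/\log\chi)H$. Hence $Y_i=H^{1/2}A_iH^{-1/2}$ satisfies $\sum_iY_i^\dagger Y_i\le1+1/\log\chi$.

Use (9) with $k=1$ and all words up to the greatest length for which $n\le\chi/2$. Then $n\ge\chi/(4D)$, and the lengths are $O(\log\chi)$. For a unit vector $y$, the mean of $D^j\|Y_wy\|^2$ over words of length $j$ is at most $(1+1/\log\chi)^j\le C$. The Hadamard and arithmetic–geometric mean inequalities therefore give $F(Y,\cdot)\le e^{C\chi}$. Also $\det H_K\ge t^{-\theta\chi}$, because $1-x+1/t\ge t^{-x}$ on $[0,1]$.

Since $\|Z\|=1$, the unit vectors with $\langle y|H|y\rangle\le2/t$ have measure at least $t^{-\chi}$. For them (9) yields $F(A,\mathbb Cy)\le e^{C\chi}t^{\theta\chi-n}$. Thus
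$$\int F(A,S)^{-a\chi/n}\,dS\ge e^{-C\chi}t^{s\chi}.$$
The left side does not involve $Z$. By (8) and Markov's inequality, this case has probability at most $(C/t^s)^\chi$.

Suppose instead that $\|Z\|_2^2>\theta\chi$. Write $\approx$ for equality up to $o(\sqrt\chi)$ in Hilbert–Schmidt norm. Appendix C shows that for any prescribed error sequence, outside a negligible event, all unitaries $W$ and phases $z$ obey
$$WA_1\approx zA_1W\quad\Longrightarrow\quad W\approx\text{a phase times }\mathbb I.\tag{18}$$
By (11) with a slightly larger $s$, we may assume $\lambda_1\le\chi^{-\eta}$ for a small $\eta>0$, at a cost allowed by (17). With (12) and ${\rm tr}\,\Lambda=1$ this gives $g\ge c/\chi$. So all but $o(\chi)$ eigenvalues of $\Lambda$ lie in $[c/\chi,C/\chi]$, and the others have total weight $o(1)$. Stationarity of $\Lambda$ gives
$$\sum_i\|(ZA_i-zA_iZ)\Lambda^{1/2}\|_2^2=2\,{\rm Re\,tr}\,\Lambda Z^\dagger\big(Z-\bar z\,\mathcal E^\dagger(Z)\big)\le2\gamma,$$
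and the same holds for $(Z^\dagger,\bar z)$. Hence $ZA_1\approx zA_1Z$ and $Z^\dagger A_1\approx\bar zA_1Z^\dagger$, so $Z^\dagger ZA_1\approx A_1Z^\dagger Z$.

Applying (18) to $e^{iZ^\dagger Z}$ shows that $|Z|\approx x\mathbb I$ with $x\ge\sqrt\theta-o(1)$. Applying it next to the unitary polar factor of $Z$ shows that $Z\approx\zeta\mathbb I$ with $|\zeta|=x$. Then ${\rm tr}\,\Lambda Z=\zeta+o(1)\ne0$, a contradiction. This proves (17).

*The ring.* Take $t=T^{1-\eta}$ in (17). Outside the exceptional event, (2) gives $N/\tau\gg\log\chi$. The trace of a map on $\chi\times\chi$ matrices is at most $\chi^2$ times its norm, so (1) and (16) give $f_N=f_\infty+o(1)$. Together with (15), this proves (3).

## IV. ATYPICAL RMPS

We now construct enough atypical states to match these bounds. Fix $k$ and an isometry $B:\mathbb C^k\to\mathbb C^D\otimes\mathbb C^k$, and set
$$\ell=\lceil\log^3\chi\rceil=T^{o(1)},\qquad\kappa=\ell^{-2},\qquad\delta=\ell^{-3}T^{-1/2}.$$
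Call an isometry $V_1$ with ancilla dimension $\chi-k$ *regular* if its channel $\mathcal E_1$ and fixed state $\Lambda_1$ satisfy
$$\frac c\chi\le\Lambda_1\le\frac C\chi,\qquad\|\mathcal E_1^\ell-\Lambda_1{\rm tr}\|_{1\to1}\le\frac1\chi,\qquad f_\infty(V_1)=o(1).\tag{19}$$
By (11) and (15)–(17), the constants and the error sequence can be chosen so that a Haar isometry is regular with probability at least $1/2$.

Given an isometry $J:\mathbb C^k\to\mathbb C^\chi$, split the ancilla into its range and the orthogonal complement, and write
$$A_i=\begin{pmatrix}B_i'&R_i\\G_i&A_i'\end{pmatrix}.$$
Let $B',R,G,A'$ be these blocks stacked over $i$, and define $V_1$ by the polar decomposition $A'=V_1(\mathbb I-R^\dagger R)^{1/2}$. We call $J$ a *trap* if
$$\|VJ-(\mathbb I\otimes J)B\|\le\delta,\qquad\kappa\le\|R\|\le4\kappa,\qquad V_1\text{ is regular}.\tag{20}$$
The ancilla thus enters a trap with amplitude of order $\kappa$ and leaves it with amplitude $\|G\|\le\delta$.

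*The probability of a trap.* First fix $J$. By (6), the first condition in (20) has probability at least $(\delta/3)^{2kD\chi}$. Condition on such a value of $VJ$. Since $V$ is an isometry,
$$B'^\dagger R=-G^\dagger A'=O(\delta).\tag{21}$$
Hence $\|J'^\dagger R\|\le\|R\|\le\|J'^\dagger R\|+2\delta$, where $J'$ is an orthonormal frame for the complement of ${\rm ran}\,B'$ in $\mathbb C^D\otimes{\rm ran}\,J$.

The remaining columns of $V$ are distributed as $U'\iota$, with $U'$ a Haar unitary on $({\rm ran}\,VJ)^\perp$ and $\iota$ a fixed isometry into that space. Thus $J'^\dagger R=(U'^\dagger J')^\dagger\iota$. The second condition holds if the Haar frame $U'^\dagger J'$ is within $\kappa$ of a fixed frame $J_0$ with $\|J_0^\dagger\iota\|=2\kappa$. By (6) this has probability at least $\kappa^{C\chi}$.

Left multiplication of $V$ by unitaries of $\mathbb C^D\otimes({\rm ran}\,J)^\perp$ preserves the first two conditions. Conditionally on these two, $V_1$ is therefore Haar distributed, and so
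$$\Pr[J\text{ is a trap}]\ge T^{-(kD+o(1))\chi}.\tag{22}$$

The freedom to choose $J$ lowers $D$ to $D-1$. To see this, we show that a single $V$ has few traps. On $\chi\times k$ matrices define
$$\mathcal L(Y)=VY-(\mathbb I\otimes Y)B,\qquad\mathcal M(Y)=V^\dagger(\mathbb I\otimes Y)B=Y-V^\dagger\mathcal L(Y).$$
The map $\mathcal M$ contracts the operator norm, so $\|Y-\mathcal M^r(Y)\|_2\le r\sqrt k\,\|\mathcal L(Y)\|_2$. Fix $r$, and let $\mathcal S$ be spanned by the right singular vectors of $\mathcal L$ with singular value at most $1/(2r\sqrt k)$. On $\mathcal S$ we have $\|\mathcal M^r(Y)\|_2\ge\|Y\|_2/2$. Since $\mathcal M^r(Y)=\sum_{|w|=r}A_w^\dagger YB_w$, computing the Hilbert–Schmidt norm of $\mathcal M^r$ with (13) gives
$$\dim\mathcal S\le4\sum_{w,w'}{\rm tr}(A_{w'}A_w^\dagger)\,{\rm tr}(B_wB_{w'}^\dagger)\le8kD^{-r}\chi.$$

Every trap is within $C\delta$ of $\mathcal S$, so the traps are covered by $(C/\delta)^{2\dim\mathcal S}$ balls of radius $C\delta$. Exposing a Haar frame column by column shows that each ball has measure at most $(C\delta)^{2k(\chi-k)}$. Outside a negligible event, the traps of $V$ therefore have measure at most $T^{-k(1-8D^{-r}-o(1))\chi}$. By Fubini's theorem their expected measure is the probability in (22). As $r$ is arbitrary,
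$$\Pr[V\text{ has a trap}]\ge T^{-(k(D-1)+o(1))\chi}.\tag{23}$$

The rest of this section is deterministic. Let $V$ have a trap, and let $\mathcal E_0$ be the channel of the block diagonal isometry $B\oplus V_1$. Its action $\mathcal N$ on the lower left block is a trace-norm contraction. For unit vectors $u,v$, Cauchy–Schwarz over words and (19) give $\|\mathcal N^\ell(uv^\dagger)\|^2\le\|\mathcal E_1^\ell(uu^\dagger)\|\le C/\chi$. These matrices have rank at most $k$, so
$$\|\mathcal N^\ell\|_{1\to1}=o(1),\qquad\|(1-\mathcal N)^{-1}\|_{1\to1}\le2\ell.\tag{24}$$
Note also that $\|A'-V_1\|_1=O(\kappa^2)$, because $R$ has rank at most $Dk$.

*The infinite chain.* Let $T=\chi$, and write $\Lambda=\begin{pmatrix}\omega&Y^\dagger\\Y&\rho\end{pmatrix}$ for a fixed state. Two blocks of the fixed-point equation read
$$Y=\sum_i\big(A_i'YB_i'^\dagger+A_i'\rho R_i^\dagger+G_i\omega B_i'^\dagger+G_iY^\dagger R_i^\dagger\big),$$
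$$\rho=\sum_i\big(A_i'\rho A_i'^\dagger+A_i'YG_i^\dagger+G_iY^\dagger A_i'^\dagger+G_i\omega G_i^\dagger\big).$$
The first gives $Y-\mathcal N(Y)=O(\delta+\kappa^2\|Y\|+\kappa\|\rho\|)$, and then (24) gives $\|Y\|\le C\ell(\delta+\kappa\|\rho\|)$. Insert this in the second and use (19) and $\ell\delta\le\kappa$:
$$\|\rho-({\rm tr}\rho)\Lambda_1\|_1\le2\ell\|\rho-\mathcal E_1(\rho)\|_1\le C\ell^2\delta^2+C\ell\kappa^2\|\rho\|.$$
Here $\ell^2\delta^2=o(1/\chi)$ and $\ell\kappa^2=o(1)$. It follows that $\|\rho\|=O(1/\chi)$ and $\rho\ge(c\,{\rm tr}\rho-o(1))/\chi$.

The trace of the second block equation balances the flows into and out of the trap:
$${\rm tr}(\rho R^\dagger R)=O(\delta^2+\delta\|Y\|)=o(\kappa^2/\chi).$$
Since $\|R\|\ge\kappa$, we conclude that ${\rm tr}\rho\to0$. Therefore
$$\|\Lambda-J\omega J^\dagger\|_1\to0,\qquad\mathcal B(\omega)=\omega+o(1),\qquad f_\infty={\rm tr}\,\mathcal B_O(\omega)+o(1).\tag{25}$$

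Now let $e_{k-1}<\epsilon<e_k$, and choose a pair $(B,\omega_*)$ attaining $e_k$. Its fixed state is unique. Otherwise $\omega_*$ would lie on a segment of fixed states with singular endpoints. One endpoint would do at least as well as $\omega_*$, and restricting $B$ to its support would give $e_k\le e_{k-1}$. Hence (25) forces $\omega\to\omega_*$ and $f_\infty\to e_k$. With (23) and (15), this proves (5).

*The ring.* Take $k=1$, let $B=b$ maximize $|\langle O\rangle_b|$, and let the unit vector $v$ be the trap. For $N=\infty$, (25) gives $f_\infty\to\langle O\rangle_b$. For finite $N$, put $Q=\mathbb I-vv^\dagger$ and define the rank-two projection
$$\Pi_0(X)=\langle v|X|v\rangle\,vv^\dagger+{\rm tr}(QX)\,\Lambda_1.$$
Since $\|V-b\oplus V_1\|=O(\kappa)$ and $\ell\kappa\to0$, equations (19) and (24) give $\|\mathcal E^\ell-\Pi_0\|_{1\to1}=o(1)$.

Let $\Pi$ be the spectral projection of $\mathcal E^\ell$ for the disc $|z-1|<1/2$. By the resolvent formula it has rank two and equals $\Pi_0+o(1)$. It commutes with $\mathcal E$, and $\mathcal E^\ell(1-\Pi)=o(1)$. By (2), $\mathcal E^{N-L}(1-\Pi)$ then has norm $o(\chi^{-2})$, so
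$${\rm Tr}(\mathcal E_O\mathcal E^{N-L})={\rm Tr}(\Pi\mathcal E_O\Pi\mathcal E^{N-L})+o(1).$$
Replace $\Pi\mathcal E_O\Pi$ by its counterpart built from $\Pi_0$ and $b\oplus V_1$. The difference has rank at most four and norm $o(1)$, so the trace changes by $o(1)$. Treating the denominator of (1) in the same way and using $f_\infty(V_1)=o(1)$, we find
$$f_N=\frac{p_1\langle O\rangle_b+o(1)}{p_1+p_2+o(1)},\tag{26}$$
where $p_1=\langle v|\mathcal E^{N-L}(vv^\dagger)|v\rangle$ and $p_2={\rm tr}\,Q\mathcal E^{N-L}(\Lambda_1)$ lie in $[0,1]$.

It remains to show that $p_1\to1$. For $N\ge\chi$ this follows from (25), since $vv^\dagger$ is then within $o(1)$ of a fixed state. For $N<\chi$, put $b'=B'/\|B'\|$ and consider the contraction
$$A_*=\sum_i\bar b_i'A_i=\begin{pmatrix}\beta&R_*\\G_*&A_*'\end{pmatrix}.$$
Here $\beta=1-O(\delta^2)$ and $G_*=O(\delta)$, while $R_*=O(\delta)$ by (21). Moreover $A_*'=\mathcal N+O(\delta+\kappa^2)$, so $\|(1-A_*')^{-1}\|\le C\ell$. The vector $y=v+(1-A_*')^{-1}G_*$ thus satisfies
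$$\|y-v\|=o(1),\qquad\|A_*y-y\|=O(\ell\delta^2)=o(1/N).$$
Consequently $p_1\ge|\langle v|A_*^{N-L}|v\rangle|^2\to1$. By (26), every $V$ with a trap has $|f_N|\ge\frac12|\langle O\rangle_b|-o(1)$. With (23) and (3), this proves (4).

## V. CONCLUSIONS

For homogeneous RMPS in the regime (2), and deviations of fixed size, the exponent $\chi/N^2$ of [3] can be raised to $(D-1-o(1))\chi\log\min(N,\chi)$, and in general no further. For instance, take qubits at the linear scaling $\chi=N$, where the earlier bound gives no decay. For $0<\epsilon<1/2$ the probability that $|\langle\sigma_x\rangle|\ge\epsilon$ is $N^{-(1+o(1))N}$. In the infinite chain, the tail of an energy density records the best variational energy at every finite rank.

We have not treated open chains, rings of length polylogarithmic in $\chi$, or the jump points $\epsilon=e_k$. On a finite ring, deviations outside the range of (4) obey (3), but we have not found their exact exponent. Equation (26) suggests that it may differ from that of the infinite chain, because the trap and the rest of the ancilla can both contribute to the norm.

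---

**APPENDIX A.** We prove (7). Let $\Delta(V)$ be the determinant of $1-\mathcal E$ on traceless Hermitian matrices. Where $\Delta\ne0$ the fixed state is unique, and by Cramer's rule $\Delta^\chi\det\Lambda$ is a polynomial in the real coordinates of $V$. Both polynomials are nonzero when $\sqrt2A_1$ and $\sqrt2A_2$ are the clock and shift matrices and the other $A_i$ vanish. Isometries form a connected real analytic manifold, so the open set $\Omega=\{\Delta\ne0,\ \Lambda>0\}$ has full measure.

For $V\in\Omega$ the matrices (7) form an isometry $\hat V$. Its channel is similar to $\mathcal E^\dagger$ and fixes $\Lambda$. Thus $V\mapsto\hat V$ is an involution of $\Omega$ that preserves $\Delta$ and $\Lambda$.

Write a tuple of matrices in polar form, $M_i=A_i\omega^{1/2}$ with $\omega=\sum_iM_i^\dagger M_i$. Lebesgue measure factorizes as $dM\propto(\det\omega)^{(D-1)\chi}d\omega\,dV$, with $dV$ the Haar measure [12]. Consider the traceless Hermitian matrix
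$$\mu(M)=\sum_i\big(M_iM_i^\dagger-M_i^\dagger M_i\big)=\mathcal E(\omega)-\omega.$$
Work on the open set where both $(M_i)$ and $(M_i^\dagger)$ have $\omega>0$ and $V\in\Omega$. There $\mu$ is a submersion, so the measure $\delta(\mu(M))\,dM$ is well defined. It is invariant under $M_i\mapsto M_i^\dagger$, which preserves $dM$ and changes the sign of $\mu$.

Put $\omega=t\Lambda+\xi$ with $\xi$ traceless, so that $d\omega\propto dt\,d\xi$. Integrating over $\xi$ identifies the measure, up to a constant, with
$$t^{(D-1)\chi^2}dt\;\frac{(\det\Lambda)^{(D-1)\chi}}{|\Delta(V)|}\,dV\qquad\text{on }(0,\infty)\times\Omega.$$
In these coordinates $M_i\mapsto M_i^\dagger$ is $(t,V)\mapsto(t,\hat V)$. The density is positive and invariant under this map, so $dV$ is invariant too.

**APPENDIX B.** We prove (8) by a multi-matrix form of the Hessenberg reduction of a Haar unitary (compare [13]). Number the vectors $D^{|w|/2}X_wy_j$ as $y_1,\dots,y_m$, first by $w$ and then by $j$. Each $l>k$ has a letter $i$ and a parent $p<l$ with $y_l=\sqrt DX_iy_p$. If $p'<p$, then $\sqrt DX_iy_{p'}$ precedes $y_l$ in the list.

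Let $u_1,\dots,u_m$ be the Gram–Schmidt orthonormalization, let $K_l$ be the span of $y_1,\dots,y_l$, and put $d_l={\rm dist}(y_l,K_{l-1})^2$. The ordering property gives $d_l=b_ld_p$, with $b_l=D\,{\rm dist}(X_iu_p,K_{l-1})^2$. If $n_l$ counts $l$ and its descendants, then
$$F^{\chi/n}=\prod_ld_l^{\chi/n}=\prod_{l>k}b_l^{\nu_l},\qquad\nu_l\equiv\chi n_l/n\le\chi.$$
Suppose $l$ carries a word of length $j$. At most $nD^{-j}+1$ of the first $n$ words end in that word, and $l\le2kD^j$. Hence
$$\nu_l\le3k\chi/l\quad\text{for all }l,\qquad\nu_l\le\chi/D+o(\chi)\quad\text{for }l>k.\tag{B1}$$

For $X=(A_i)$, reveal $Vu_1,Vu_2,\dots$ in order. For $X=(A_i^\dagger)$, reveal $U^\dagger(|i\rangle\otimes u_p)$ in the order of $l$. In both cases the inputs are orthonormal, and each is determined by the earlier outputs. The outputs are therefore distributed as successive columns of a Haar unitary. Generate them by applying Gram–Schmidt to independent standard complex Gaussian vectors in $\mathbb C^{D\chi}$. The squared normalizing factors $r_j$ are independent Gamma variables of shape $D\chi-j+1$. They are also independent of the outputs, and hence of $F$.

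Each $X_iu_p$ is a $\chi$-dimensional block of the $j$th output, with $j=p$ in the first case and $j=l-k$ in the second. The same block of every earlier output lies in $K_{l-1}$. So, modulo $K_{l-1}$, the vector $X_iu_p$ equals $r_j^{-1/2}$ times a block of the $j$th Gaussian vector. Distinct $l$ use distinct blocks, and by induction $K_l$ is spanned by $S$ and the blocks used so far. It follows that
$$b_l=\frac{\gamma_l/\chi}{r_j/(D\chi)},$$
where the $\gamma_l$ are mutually independent Gamma variables of shape $\chi-l+1$. In particular $F>0$ almost surely.

Let $\nu_j'$ be the sum of $\nu_l$ over the $l$ that use $r_j$. In both cases $\nu_j'\le\min(\chi,3k\chi/j)$. The independence of $F$ and $(r_j)$ gives
$$\mathbb E\,F^{a\chi/n}=\frac{\prod_l\mathbb E(\gamma_l/\chi)^{a\nu_l}}{\prod_j\mathbb E\,(r_j/(D\chi))^{a\nu_j'}}.$$
In every factor, the shape $\alpha$ and the exponent $x$ satisfy $\min(\alpha,\alpha+x)\ge c\chi$. For indices up to $\chi^{3/4}$ this follows from $a>-D$, (B1) and $\nu_j'\le\chi$. For larger indices $x=O(\chi^{3/4})$, while $\alpha\ge\eta\chi$.

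The $x$th moment of a Gamma variable is $\Gamma(\alpha+x)/\Gamma(\alpha)$, and $(\log\Gamma)'(y)=\log y+O(1/y)$. A factor with index $l$ therefore has logarithm $O(|x|(l+|x|)/\chi)$. Since $|x|\le C\chi\min(1,k/l)$, the absolute values of these logarithms sum to at most
$$C\sum_{l\le\chi}\big[k+\chi\min(1,k^2/l^2)\big]\le Ck\chi.$$

**APPENDIX C.** For (13) we use two known results. First, a Haar unitary is asymptotically free from the constant algebra $M_D\otimes\mathbb I$: expected normalized traces of fixed polynomials converge to their values in the free product [14]. Second, an $\eta$-Lipschitz function on $U(d)$, for the Hilbert–Schmidt distance, deviates from its mean by $x$ with probability at most $2e^{-cx^2d/\eta^2}$ [15]. The normalized trace of a fixed polynomial has $\eta=O(\chi^{-1/2})$, so deviations of size $\chi^{-1/4}$ are negligible. It is thus enough to compute the free limits.

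Let $u$ be the limiting unitary, $\varphi$ the limiting trace and $e_{ij}$ the matrix units of $M_D$. The map $Z\mapsto\mathbb I\otimes V^\dagger ZV$ becomes $\Psi(Z)=\sum_ie_{i1}u^\dagger Zue_{1i}$. The algebras $u^{-j}M_Du^j$, $j\ge0$, are free, and $\Psi$ preserves the algebra they generate. For $Z$ in that algebra, $u^\dagger Zu$ is free from $M_D$. Hence $\varphi(\Psi(Z))=\varphi(Z)$, and if $\varphi(Z)=0$ then
$$\varphi\big(\Psi(Z)^\dagger\Psi(Z)\big)=D\,\varphi(e_{11})^2\varphi(Z^\dagger Z)=\varphi(Z^\dagger Z)/D.$$
Since $A_i^\dagger XA_j=V^\dagger(e_{ij}\otimes X)V$, the first identity gives the second part of (13) by induction. In particular $X_0$ has limiting trace $D^{-L}{\rm tr}\,O=0$. Applying the second identity $r$ times gives the first part.

For (18) we use a volume argument in the spirit of Voiculescu's free entropy estimates [16]. Let $\delta\to0$ be any error sequence, enlarged if necessary so that $\delta\ge1/\chi$. Put $\beta=C_1/\log(1/\delta)$. We show that, for a large constant $C_1$, with probability at least $1-e^{-\chi^2}$ no pair $(W,z)$ satisfies
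$$\|WA_1-zA_1W\|_2\le\delta\sqrt\chi,\qquad|{\rm tr}\,W|^2\le(1-\beta)\chi^2.$$
If one pair does, then all pairs with both entries within $\delta$ of it satisfy the same inequalities with $4\delta$ and $\beta/2$. These pairs have Haar measure at least $(c\delta)^{\chi^2+1}$, as one sees by covering the Hermitian matrices of norm at most $\pi$ and exponentiating.

The matrix $A_1$ has density proportional to $\det(\mathbb I-A_1^\dagger A_1)^{(D-2)\chi}$ on the unit ball of the operator norm [12]. The ball of radius $1/2$ has volume at least $(c/\chi)^{\chi^2}$, because it contains a Gaussian matrix with entries of variance $1/(100\chi)$ with probability at least $1/2$. So the density is at most $(C\chi)^{\chi^2}$.

Fix $z$ and a unitary $W$ with eigenvalues $w_j$, and let $a_{jl}$ be the entries of $A_1$ in its eigenbasis. The first inequality, with $4\delta$, implies
$$\chi\sum_{j,l}\big(1+|w_j-zw_l|^2/\delta^2\big)|a_{jl}|^2\le17\chi^2.$$
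Comparison with a Gaussian integral bounds its probability by $C^{\chi^2}e^{-\Sigma(z)}$, where
$$\Sigma(z)=\sum_{j,l}\log\big(1+|w_j-zw_l|^2/\delta^2\big).$$
On the unit circle, $1+|1-x|^2/\delta^2$ is a constant multiple of $|1-\varrho x|^2$ for some $0<\varrho<1$. Expanding the logarithm gives
$$\Sigma(z)-\Sigma(1)=2\sum_{j\ge1}\frac{\varrho^j}j\,|{\rm tr}\,W^j|^2\,(1-{\rm Re}\,z^j)\ge0.$$
The second inequality, with $\beta/2$, says that $\sum_{j,l}|w_j-w_l|^2\ge\beta\chi^2$. By concavity of the logarithm, $\Sigma(1)\ge\frac12\beta\chi^2\log(1/\delta)=\frac12C_1\chi^2$.

Finally, Weyl's density for the eigenvalues of a Haar unitary is
$$\frac1{\chi!}\prod_{j\ne l}|w_j-w_l|\le\delta^{\chi^2-\chi}e^{\Sigma(1)/2}.$$
Integrating over $(W,z)$ and applying Markov's inequality, the probability that a pair exists is at most
$$C^{\chi^2}\delta^{-\chi-1}e^{-C_1\chi^2/4}\le e^{-\chi^2}$$
for $C_1$ large. Since $\beta\to0$, this proves (18).
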